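# The cost of safety for competitive diffusion on random trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In two-player competitive diffusion on a tree, a player who is told her opponent's starting vertex can guarantee a gain equal to the weight $w$ of the centroid. Without this information, the expected gain that she can guarantee is the safety value. We ask how large the difference is on a random tree with $n$ vertices. It can be linear in $n$ for particular trees. We show that, in probability, it has order $\log^2 n$ for the uniform labelled tree and order $\log^3 n$ for the random minimum spanning tree of the complete graph. In both models, division by the corresponding power of $H=\log n/\log((n-w)/w)$ gives an explicit stable limit law. With high probability, every optimal safe strategy on these trees puts almost all of its probability at distance $(1+o(1))H$ from the centroid. Strategies confined to a bounded distance lose an amount of order $n$.

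## 1. Introduction

When two firms launch rival products through the same social network, each has to decide whom to approach first. Usually it must do so without knowing whom the other has approached. One would like to know how much this missing information is worth.

*Competitive diffusion* [7] gives a setting in which the question can be made precise. Each player picks a vertex of a graph, and the two colours spread from these vertices at the same speed. A vertex reached by both colours at once becomes neutral and passes nothing on. In the *safe game*, Player 1 maximizes the expected number of vertices in her colour, and Player 2 tries to minimize it. The value of this game is her *safety value*. Janssen and Vautour [14] studied it on trees.

Suppose that Player 1 could see her opponent's vertex before choosing her own. On a tree, she would start next to him, in his largest branch. His best defence would be the centroid, leaving her a gain equal to its weight $w$. When the choices are simultaneous she must randomize, since he can wipe out a predictable choice by copying it. We call the difference $D$ between $w$ and the safety value the *cost of safety*. It can be large: the formula in [14] for complete binary trees gives $D\sim n/6$, a third of $w$.

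We ask what the cost of safety is on a typical tree, and answer the question for two models. The first is the uniform labelled tree. The second is the model on which the algorithm of [14] was tested, where random edges are offered one at a time and kept unless they close a cycle. This is the random minimum spanning tree of the complete graph, which we call the *Kruskal tree*.

Let $\rho=(n-w)/w$ and $H=\log_\rho n$. In both models $H$ has order $\log n$ in probability. Our main result, Theorem 12, gives the limits in distribution

$$\frac{D}{H^2}\longrightarrow \frac12\,S_{1/2}\quad\text{(uniform tree)},\qquad\qquad \frac{D}{H^3}\longrightarrow \frac9{16}\,S_{1/3}\quad\text{(Kruskal tree)},$$

where $S_\alpha$ is the standard positive stable variable of index $\alpha$. Thus, on these trees, knowing the opponent's vertex is worth only a polylogarithmic number of vertices.

To do this well, Player 1 has to move away from the centre. Every optimal strategy is concentrated at distance about $H$ from the centroid, and staying within a fixed distance costs an amount of order $n$. The reason is that a small probability at one depth protects a probability about $\rho$ times larger at the next. At depth $H$, the danger of being copied has been paid for. What Player 1 still loses are the vertices hanging from the first half of the path between the centroid and her starting vertex. Most of our work goes into counting these vertices in the Kruskal tree.

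### 1.1. Related Work

Competitive diffusion is due to Alon, Feldman, Procaccia and Tennenholtz [7]. Small and Mason [17] showed that the two-player game on a tree has a pure Nash equilibrium, in which the less fortunate player receives $w$. So $D$ also compares the safety value with this equilibrium payoff. The related Voronoi game with alternating moves is studied in [12], and the territories of randomly placed competitors in random split trees are studied in [11].

The safe game was introduced in [10]. The closest work to ours is [14], which solves complete $m$-ary trees and proves $D\le\sqrt{\ell/m}+O(1)$ for spiders with $m$ legs of length $\ell$. It also proposes the Centroidal Safe Strategy (CSS) algorithm, which uses vertices within distance three of the centroid, and evaluates it experimentally on random trees. The ratio $\rho$ already appears in the probabilities assigned by that algorithm. Our safe strategy continues the pattern to logarithmic depth.

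For uniform trees, the limiting branch sizes at the centroid go back to Aldous [5]. For the Kruskal tree, Addario-Berry, Broutin, Goldschmidt and Miermont [4] constructed a scaling limit of Minkowski dimension three. Addario-Berry [1] found cubic volume growth in the local limit at a typical vertex. These results suggest the exponent 3, but they do not describe the tree at logarithmic distance from its centroid.

We take from [4] the method of building the Kruskal tree around a component of the critical random graph. It is known that the trees attached to this component have exchangeable sizes, and that the largest of them is small late in the critical window; see [2, Propositions 2.2 and 2.3]. What we add is a stable limit law for sums of these sizes, and its transfer to the centroid. We also use the kernel decomposition of connected graphs, as in [3], and a theorem of Berbee [9] on randomly ordered intervals.

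## 2. Preliminaries

### 2.1. The Safe Game

Let $T$ be a tree with $n$ vertices. If Player 1 (she) starts at $u$ and Player 2 (he) starts at $v$, then she wins the vertices that are strictly closer to $u$ than to $v$. Denote their number by $A(u,v)$. In particular, $A(u,u)=0$.

For probability distributions $X$ and $Y$ on the vertices, put $Gain(X,Y)=\sum_{u,v}x_uy_vA(u,v)$. We identify a vertex with the pure strategy that chooses it. As in [14], $X$ is called a *safe strategy* and $Y$ an *opposing strategy*, and we write

$$GGain(X)=\min_v Gain(X,v),\qquad MGain(Y)=\max_u Gain(u,Y).$$

The safety value is $value(T)=\max_X GGain(X)$, and a strategy attaining it is a *maxmin strategy*. For all $X$ and $Y$,

$$GGain(X)\le value(T)\le MGain(Y).$$

### 2.2. Trees: Centroid and Heavy Path

Root $T$ at a centroid $c$, that is, a vertex whose removal leaves no component with more than $n/2$ vertices. We call the components of $T-c$ the *branches*. Let $w\ge w_2$ be the two largest branch sizes. The cost of safety is $D=w-value(T)$. We set $\rho=(n-w)/w$ and, when $\rho>1$, $H=\log_\rho n$.

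Write $|v|$ for the depth of $v$, and $s(v)$ for the number of its descendants, including $v$ itself. The *heavy path* $v_0=c,v_1,v_2,\dots$ always continues to a child with the most descendants. The branch containing $v_1$ is the *heavy branch*. Put

$$\ell_k=w-s(v_{k+1}),$$

with $\ell_k=w$ if $v_{k+1}$ does not exist. Thus $\ell_0=0$, and $\ell_k$ counts $v_1,\dots,v_k$ together with the vertices hanging from them off the path.

**Lemma 1.** *Let $u$ and $v$ be vertices of $T$.*

*(a) If $|u|<|v|$, then $n-w\le A(u,v)\le n-s(v)$.*

*(b) If $|u|\ge|v|$, then Player 1 wins no vertex outside the branch of $u$. If $|u|=|v|$, she also wins no descendant of $v$.*

*(c) If $v$ is a proper ancestor of $u$, then $A(u,v)=s(u')$, where $u'$ is the ancestor of $u$ at depth $\lfloor(|u|+|v|)/2\rfloor+1$.*

*(d) If $v'$ lies on the path from $u$ to $v$, then $A(u,v')\le A(u,v)$.*

*Proof.* A vertex $z$ outside the branch of $v$ satisfies $d(v,z)=|v|+|z|$, while $d(u,z)\le|u|+|z|$. The same holds with $u$ and $v$ exchanged. Also, if $|u|\le|v|$, then the path from $u$ to any descendant of $v$ passes through $v$. This gives (a) and (b). Parts (c) and (d) hold because Player 1 wins exactly those vertices whose nearest vertex on the path from $u$ to $v$ is at distance less than $d(u,v)/2$ from $u$. ∎

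### 2.3. Two Models of Random Trees

The *uniform tree* is chosen uniformly among the trees on $[n]=\{1,\dots,n\}$. The *Kruskal tree* is obtained by examining the edges of $K_n$ in uniformly random order and keeping those that close no cycle. We write $T_n$ for either model, and put

$$(\gamma,\kappa)=(2,\,2)\ \text{ for the uniform tree},\qquad(\gamma,\kappa)=(3,\,9/2)\ \text{ for the Kruskal tree}.$$

An event holds *with high probability* (whp) if its probability tends to 1. We write $V_n=O_P(b_n)$ if $V_n/b_n$ is tight, and $V_n=\Theta_P(b_n)$ if $b_n/V_n$ is tight as well. The notation $o_P$ refers to convergence in probability, and $\Rightarrow$ denotes convergence in distribution.

For $0<\alpha<1$, the variable $S_\alpha$ is defined by $\mathbb E e^{-zS_\alpha}=\exp(-z^\alpha)$ for $z\ge0$. It is positive and has a continuous distribution. The variable $2S_{1/2}$ has density $(2\pi x^3)^{-1/2}e^{-1/(2x)}$.

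## 3. Trees with a Dominant Branch

In this section $T$ is a fixed tree with $\rho>1$. We define a strategy on the heavy path for each player. In both definitions, $k$ is an integer such that $v_{k+1}$ exists.

**Definition 2.** The safe strategy $X_k$ chooses $v_i$, for $0\le i\le k$, with probability $x_i=\rho^i/(1+\rho+\dots+\rho^k)$.

**Lemma 3.** *For $0\le j\le k$,*

$$Gain(X_k,v_j)\ge w-w\rho^{-k}-\ell_{\lfloor(j+k)/2\rfloor}.$$

*For $j>k$, we have $Gain(X_k,v_j)\ge n-w$.*

*Proof.* By Lemma 1, $A(v_i,v_j)\ge n-w=\rho w$ for $i<j$, and $A(v_i,v_j)=w-\ell_{\lfloor(i+j)/2\rfloor}$ for $i>j$. The second statement follows. For $j\le k$ the gain is at least

$$w+(\rho-1)w\sum_{i<j}x_i-wx_j-\ell_{\lfloor(j+k)/2\rfloor}.$$

Now use $(\rho-1)\sum_{i<j}x_i=x_j-x_0$ and $x_0\le\rho^{-k}$. ∎

**Definition 4.** For $0<\pi<1$, the opposing strategy $Y_{k,\pi}$ chooses $v_j$, for $1\le j\le k$, with probability $y_j=\pi(\rho-1)\rho^{-j}$. It chooses $c$ with the remaining probability, which is at least $1-\pi$.

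**Lemma 5.** *The gain $Gain(u,Y_{k,\pi})$ is at most*

*(a) $w_2+\pi n$, if $u$ is not in the heavy branch;*

*(b) $w-\pi\big((n-2w)\rho^{-k}-\ell_k\big)$, if $u$ is in the heavy branch and $|u|\le k$;*

*(c) $w-(1-\pi)\ell_r$, if $u$ is in the heavy branch and $|u|>k$. Here $r$ is any integer with $0\le r\le|u|/2$ and $\ell_r\le w/2$.*

*Proof.* In case (a), $A(u,c)\le w_2$.

In case (b), let $i=|u|$. By Lemma 1, $A(u,v_j)$ is at most $w$ for $j<i$, at most $\ell_k$ for $j=i$, and at most $n-w+\ell_k$ for $i<j\le k$. Hence the gain is at most

$$w-wy_i+(\rho-1)w\sum_{j>i}y_j+\pi\ell_k .$$

Since $(\rho-1)\sum_{j>i}y_j=y_i-\pi(\rho-1)\rho^{-k}$ and $(\rho-1)w=n-2w$, the bound follows.

In case (c), $A(u,v_j)\le w$ for all $j\le k$. Moreover, $A(u,c)$ is at most the number of descendants of the ancestor of $u$ at depth $r+1$. This number is $w-\ell_r$ if that ancestor is $v_{r+1}$, and at most $\ell_r\le w-\ell_r$ otherwise. ∎

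The two bounds nearly meet on the following class of trees. From now on, $J=\lceil\log^2n\rceil$ and $g=\lceil\sqrt{\log n}\,\rceil$.

**Definition 6.** A tree is *$\delta$-typical* if $n-2w\ge\delta n$, $\;w-w_2\ge\delta n$, and $\ell_J\le\log^7n$.

For such a tree $1+2\delta\le\rho\le1/\delta$. So, for fixed $\delta$, $H$ has order $\log n$, and $\rho^g$ is $n^{o(1)}$ but exceeds every fixed power of $\log n$. Put

$$k^-=\lfloor H/2\rfloor-g,\qquad k^+=\lceil H/2\rceil+2g,\qquad \widehat X=\Big(1-\frac{\rho^g}{n}\Big)X_{2k^+-2g}+\frac{\rho^g}{n}\,X_{2g}.$$

**Theorem 7.** *Fix $\delta>0$. If $n$ is large enough and $T$ is $\delta$-typical, then the following hold.*

*(a) We have $w-\ell_{k^+}-1\le GGain(\widehat X)\le value(T)\le w-\ell_{k^-}+1$.*

*(b) Let $r$ be an integer with $k^-<r\le J$. Every maxmin strategy chooses a vertex $u$ of the heavy branch with $2k^-<|u|<2r$, except with probability at most*

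$$\frac1{\log n}+\frac{\ell_{k^+}-\ell_{k^-}+2}{\ell_r-\ell_{k^-}}.$$

*(c) Let $r\ge1$ be fixed, and let $n$ be large in terms of $r$ as well. If $X$ uses only vertices of depth at most $r$, then $GGain(X)\le value(T)-\delta^{r+2}n/4$.*

*Proof.* We start with the guaranteed gain of $\widehat X$. By Lemma 1(d), it suffices to consider the replies $v_j$ with $j\le2k^+-2g$. Note that $w\rho^{-(2k^+-2g)}\le\rho^{-2g}$. If $j\le2g$, Lemma 3 gives

$$Gain(\widehat X,v_j)\ge w-\rho^{-2g}-\rho^{-g}-\ell_{k^+}.$$

If $j>2g$, it gives

$$Gain(\widehat X,v_j)\ge w-\rho^{-2g}-\ell_J+\frac{\rho^g}{n}(n-2w)\ge w .$$

This proves the lower bound in (a).

For the upper bound, take $Y=Y_{k,\pi}$ with $k=2k^-$ and $\pi=\rho^{-g}$, and let $\Lambda(u)=w-Gain(u,Y)$. Since $k\le H-2g$, cases (a) and (b) of Lemma 5 give $\Lambda(u)\ge\delta\rho^g-1$. Case (c) gives $\Lambda(u)\ge\ell_r-1$ for every $r\le\min(|u|/2,J)$. In all cases $\Lambda(u)\ge\ell_{k^-}-1$, which completes (a).

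If $X$ is a maxmin strategy, then $\sum_ux_u\Lambda(u)\le D$, and so

$$\sum_ux_u\big(\Lambda(u)-\ell_{k^-}+1\big)\le\ell_{k^+}-\ell_{k^-}+2\le\log^7n+2 .$$

The bracket is always nonnegative. It is at least $\delta\rho^g/2$ in cases (a) and (b) of Lemma 5, and at least $\ell_r-\ell_{k^-}$ when $u$ is in the heavy branch with $|u|\ge2r$. Markov's inequality gives (b).

Finally, Lemma 5 shows that $Y_{r,\delta/2}$ holds every vertex of depth at most $r$ to a gain of at most $w-\delta^{r+2}n/3$. Since $value(T)\ge w-\log^7n-1$, part (c) follows. ∎

## 4. Random Trees near the Centroid

To apply Theorem 7, we need to show that $T_n$ is typical, and to find the law of $\ell_k$ for $k$ near $H/2$. The difficulty is that the centroid, the heavy path and $H$ all depend on the whole tree. We deal with this by finding a subtree along which the rest of the tree can be shuffled.

### 4.1. Skeletons

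Let $\tau$ be a subtree of $T_n$ with $h$ vertices. The *mass* $Q_v$ of $v\in\tau$ is the number of vertices of $T_n$ whose nearest vertex in $\tau$ is $v$. A *junction* is a vertex of degree at least three in $\tau$. A *segment* is a maximal path of $\tau$ whose internal vertices have degree two in $\tau$. Let $\Sigma_k$ be the total mass of the first $\min(k,h)$ vertices in an independent, uniformly random ordering of $\tau$.

**Theorem 8.** *In either model, and for every $\eta>0$, there are random subtrees $\tau\subseteq T_n$ with the following properties.*

*(S1) Given $\tau$, the masses $(Q_v)_{v\in\tau}$ are exchangeable.*

*(S2) There are $O_P(1)$ segments. Both $h$ and the length of the shortest segment are $\Theta_P(n^{1/\gamma})$.*

*(S3) $\limsup_n\mathbb P(\max_vQ_v>\eta n)\le\eta$.*

*(S4) If $k\to\infty$ and $k=o(n^{1/\gamma})$, then $\Sigma_k/k^\gamma\Rightarrow\kappa S_{1/\gamma}$.*

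We call such a $\tau$ an *$\eta$-skeleton*. The proof of Theorem 8 does not involve the game, and is given in the Appendix.

### 4.2. Branches at the Centroid

We first rule out near ties between the large parts of the tree. We use the following result.

**Theorem 9** (Berbee [9]). *Let $\theta_1,\theta_2,\dots$ be an infinite sequence of positive numbers with sum 1. Let $\xi_1,\xi_2,\dots$ be independent and uniform on $[0,1]$, and put $\Xi(p)=\sum_i\theta_i\mathbf 1\{\xi_i\le p\}$. Then any fixed point of $(0,1)$ lies almost surely in one of the open intervals $(\Xi(\xi_i-),\Xi(\xi_i))$.*

**Lemma 10.** *For an $\eta$-skeleton, both of the following are $\Theta_P(n)$, where an empty minimum is taken to be $n$:*

*(a) the least distance between $n/2$ and the mass of a component of $\tau-e$, over all edges $e$ of $\tau$;*

*(b) the least absolute difference between the masses of two components of $\tau-b$, over all junctions $b$.*

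*Proof.* It is enough to show that every subsequence has a further subsequence along which the statement holds. So we may assume that $h/n^{1/\gamma}$ and the numbers $Q_v/n$, in decreasing order, converge jointly in distribution to $\hat h\in(0,\infty)$ and $\theta_1\ge\theta_2\ge\cdots$. Then $(\Sigma_{\lfloor ph\rfloor}/n)_{0\le p\le1}$ converges, jointly with these, to

$$\Xi(p)=p\Big(1-\sum_i\theta_i\Big)+\sum_i\theta_i\mathbf 1\{\xi_i\le p\},$$

with the $i$th largest mass producing the jump at $\xi_i$; see [15]. Indeed, the positions of the $I$ largest masses are asymptotically independent and uniform. The other masses are at most $n/I$ each, so their partial sums stay within $O_P(n/\sqrt I)$ of a linear function.

We claim that almost surely $\sum_i\theta_i=1$ and all the $\theta_i$ are positive. For fixed $\alpha>0$ and $k=\lfloor\alpha n^{1/\gamma}\rfloor$, we have $\Sigma_k/k^\gamma\Rightarrow\alpha^{-\gamma}\,\Xi(\min(1,\alpha/\hat h))$. Property (S4) applies however slowly $\alpha$ tends to 0 with $n$. A diagonal argument therefore gives

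$$\alpha^{-\gamma}\,\Xi\big(\min(1,\alpha/\hat h)\big)\Rightarrow\kappa S_{1/\gamma}\qquad(\alpha\to0).$$

On the event $\sum_i\theta_i<1$, the left side tends to infinity, because $\gamma>1$. So this event has probability zero. On the event that only finitely many $\theta_i$ are positive, the left side is then eventually zero. Since $S_{1/\gamma}>0$, the claim follows.

By (S2), it suffices to prove (a) for one segment at a time. List the vertices of $\tau$ on one side of the segment, then those of the segment in order, and then the rest. Each edge of the segment cuts off an initial section of this list. By (S1), the masses of the initial sections are distributed as $(\Sigma_k)_k$. By Theorem 9, the limit process $\Xi$ jumps from strictly below $1/2$ to strictly above $1/2$. This proves (a).

For (b), it suffices to treat one pair of components at a time. By (S2), along a further subsequence their shares of the $h$ vertices converge, jointly with the variables above, to positive limits $p_1,p_2$. The difference of their masses, divided by $n$, then converges to $\sum_i\theta_i\varepsilon_i$. Given $p_1,p_2$ and the $\theta_i$, the $\varepsilon_i$ are independent and equal $1,-1,0$ with probabilities $p_1,\,p_2,\,1-p_1-p_2$.

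Choose an infinite subsequence of the $\theta_i$ in which each term is less than a third of the preceding one, and condition on all the other $\varepsilon_i$. Different values of the remaining sequence of $\varepsilon_i$ give different sums, and each value has probability zero. Hence the sum is almost surely nonzero, proving (b). ∎

### 4.3. Masses along the Heavy Path

**Theorem 11.** *In either model, the following hold.*

*(a) For every $\eta>0$ there is $\delta>0$ such that $T_n$ is $\delta$-typical with probability at least $1-\eta$ for all large $n$.*

*(b) For fixed $0\le\alpha<\beta$,*

$$\frac{\ell_{\lfloor\beta H\rfloor}-\ell_{\lfloor\alpha H\rfloor}}{H^\gamma}\Rightarrow\kappa(\beta-\alpha)^\gamma S_{1/\gamma}.$$

*Proof.* Let $0<\eta<1/4$. We proceed in four steps.

*Step 1: the centroid is a junction.* Take an $\eta$-skeleton. An edge of $T_n$ outside it has a side with at most $\max_vQ_v$ vertices. By (S3) and Lemma 10(a), there is $\delta_1>0$ such that, with probability at least $1-2\eta$ for large $n$, every edge of $T_n$ has a side with at most $(1/2-\delta_1)n$ vertices. Applied to the edge $cv_1$, this says that $w\le(1/2-\delta_1)n$.

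Now let $\tau$ be a $\min(\eta,\delta_1)$-skeleton. Suppose that $w\le(1/2-\delta_1)n$ and that all masses are at most $\delta_1n$. Then $c\in\tau$, since otherwise the branch containing $\tau$ would have more than $n/2$ vertices. If $c$ had degree at most two in $\tau$, we would have $n\le Q_c+2w<n$. So $c$ is a junction.

Call $(\tau,Q)$ *$\delta$-separated* if there is a junction $b$ such that the heaviest component of $\tau-b$ has mass at most $(1/2-\delta)n$ and outweighs every other component by at least $\delta n$. Such a junction is unique. By Lemma 10(b), there is $\delta>0$ for which $(\tau,Q)$ is $\delta$-separated with probability at least $1-4\eta$ for large $n$.

*Step 2: the heavy path follows a segment.* Let $N$ be the set of vertices of $\tau$ within distance $J$ of a junction. Then $|N|=O_P(J)$. By (S1) and (S4), the mass of $N$ is $O_P(J^\gamma)$, which is whp at most $\log^7n$. Also, whp every segment is longer than $J+1$.

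Suppose that these two events occur and that $(\tau,Q)$ is $\delta$-separated. Then $b$ is the centroid, and the heaviest component gives the heavy branch. The vertices $v_1,\dots,v_{J+1}$ follow the segment leaving $b$ into that component, since the subtrees hanging from $v_1,\dots,v_J$ have at most $\log^7n$ vertices in total. Hence

$$\ell_k=Q_{v_1}+\dots+Q_{v_k}\qquad(k\le J),\tag{1}$$

and $T_n$ is $(\delta/2)$-typical. Since $\eta$ is arbitrary, (a) follows.

*Step 3: (S4) also holds conditionally on the masses.* Fix $r,z>0$. Let $k=\lfloor r\log n\rfloor$ and

$$\phi_n=\mathbb E\big[e^{-z\Sigma_k/k^\gamma}\,\big|\,\tau,Q\big].$$

By (S4), $\mathbb E\phi_n\to\exp(-(\kappa z)^{1/\gamma})$. Two independent samples of $k$ vertices of $\tau$ are whp disjoint. So (S4), applied to $2k$, gives

$$\mathbb E\phi_n^2=\mathbb Ee^{-z\Sigma_{2k}/k^\gamma}+o(1)\to\exp\big(-2(\kappa z)^{1/\gamma}\big).$$

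Thus the variance of $\phi_n$ tends to zero. It follows that the conditional distribution function of $\Sigma_{\lfloor r\log n\rfloor}/\log^\gamma n$, given $(\tau,Q)$, converges in probability to that of $\kappa r^\gamma S_{1/\gamma}$. These functions are monotone in $r$ and in their argument, and the limit is continuous. So the convergence is uniform in the argument, and in $r$ on compact subsets of $(0,\infty)$.

*Step 4: exchanging masses.* Whp $h\ge2|N|$. In that case, choose a uniformly random injection $\varphi:N\to\tau\setminus N$, and form $Q^*$ by exchanging the masses of $v$ and $\varphi(v)$ for every $v\in N$. Otherwise, let $Q^*=Q$. By (S1), $(\tau,Q^*)$ has the same law as $(\tau,Q)$.

For a $(\delta/2)$-separated pair whose segments are longer than $J+1$, define

$$\mathcal S(\tau,Q)=H^{-\gamma}\sum_{\alpha H<i\le\beta H}Q_{v_i}.$$

Here the $v_i$ follow the segment from $b$ into the heaviest component, and $H$ is computed from the mass of that component. For other pairs, put $\mathcal S=0$. By (1), $\mathcal S(\tau,Q)$ equals the variable in (b) with probability at least $1-4\eta-o(1)$. It has the same law as $\mathcal S(\tau,Q^*)$.

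Whp the exchange moves a total mass of at most $2\log^7n$. If this is so and $(\tau,Q)$ is $\delta$-separated, then $(\tau,Q^*)$ is $(\delta/2)$-separated, with the same $b$ and the same $v_i$. Its value of $H$ differs from the original one by $o(1)$, so the range of summation changes by at most one index at each end.

Given $(\tau,Q)$, the vertices $\varphi(v_1),\dots,\varphi(v_J)$ form a uniform sample from $\tau\setminus N$. Their law is within total variation distance $J|N|/h=o_P(1)$ of that of a uniform sample from $\tau$. The sum in $\mathcal S(\tau,Q^*)$ therefore lies between two sample sums whose lengths are determined by $(\tau,Q)$ and equal $(\beta-\alpha)H+O(1)$. On the $\delta$-separated event, $H/\log n$ stays in a compact subset of $(0,\infty)$, so Step 3 applies to both sums.

Hence the distribution function of the variable in (b) is within $O(\eta)+o(1)$ of the claimed limit. Letting $\eta\to0$ completes the proof. ∎

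## 5. The Safe Game on Random Trees

We can now answer the question of the introduction. By Theorem 11(a), whp $\rho>1$, so that $H$ is defined, and $H=\Theta_P(\log n)$.

**Theorem 12.** *Consider the two-player safe game on $T_n$ as $n\to\infty$.*

*(a) The cost of safety satisfies*

$$\frac{w-value(T_n)}{H^2}\Rightarrow\frac12\,S_{1/2}\quad\text{for the uniform tree},$$

$$\frac{w-value(T_n)}{H^3}\Rightarrow\frac9{16}\,S_{1/3}\quad\text{for the Kruskal tree}.$$

*In particular, it is $\Theta_P(\log^2n)$ and $\Theta_P(\log^3n)$, respectively. In both models, $GGain(\widehat X)=value(T_n)-o_P(\log^\gamma n)$.*

*(b) Fix $\varepsilon>0$. In both models, whp every maxmin strategy gives probability at least $1-\varepsilon$ to the vertices of the heavy branch whose depth lies between $(1-\varepsilon)H$ and $(1+\varepsilon)H$.*

*(c) Fix $r\ge1$. In both models, the best guaranteed gain among strategies supported within distance $r$ of the centroid falls short of $value(T_n)$ by $\Theta_P(n)$.*

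*Proof.* By Theorem 11(a), Theorem 7 applies outside an event of arbitrarily small probability. This gives (c) at once.

For fixed $0<\zeta<1/2$, whp

$$\lfloor(1/2-\zeta)H\rfloor\le k^-\le k^+\le\lfloor(1/2+\zeta)H\rfloor .$$

By Theorem 11(b), the increase of $\ell$ between the outer two indices, divided by $H^\gamma$, converges to $\kappa(2\zeta)^\gamma S_{1/\gamma}$. Letting $\zeta\to0$, we obtain

$$\ell_{k^+}-\ell_{k^-}=o_P(H^\gamma).\tag{2}$$

Theorem 7(a) now gives the statement about $\widehat X$, and shows that $D=\ell_{\lfloor H/2\rfloor}+o_P(H^\gamma)$. By Theorem 11(b), $D/H^\gamma\Rightarrow\kappa2^{-\gamma}S_{1/\gamma}$. This proves (a).

For (b), apply Theorem 7(b) with $r=\lfloor(1+\varepsilon)H/2\rfloor$. The denominator $\ell_r-\ell_{k^-}$ is at least $\ell_r-\ell_{\lfloor H/2\rfloor}=\Theta_P(H^\gamma)$. The numerator is $o_P(H^\gamma)$ by (2). ∎

Part (c) with $r=3$ applies to the CSS algorithm. On large trees from either model, its guaranteed gain is below the safety value by an amount of order $n$. Our estimates are asymptotic, and say nothing about the sizes $n=100$ and $n=1000$ tested in [14].

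## 6. Conclusion and Future Work

On the two random trees considered here, a player loses very little by not knowing where her opponent starts, provided that she starts at the right logarithmic distance from the centroid. The exponent of her loss is the dimension of the scaling limit of the tree, two in one model and three in the other.

Section 4 uses only properties (S1)–(S4), so other families of random trees could be treated by finding skeletons for them. Minimum spanning trees of random regular graphs are a natural candidate. It would also be interesting to find the order of $\mathbb E D$. Both limit laws have infinite mean, so Theorem 12 does not determine it.

## References

[1] L. Addario-Berry. The local weak limit of the minimum spanning tree of the complete graph. arXiv:1301.1667.

[2] L. Addario-Berry and J. Barrett. Multi-source invasion percolation on the complete graph. arXiv:2208.06509.

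[3] L. Addario-Berry, N. Broutin and C. Goldschmidt. Critical random graphs: limiting constructions and distributional properties. *Electronic Journal of Probability*, 15:741–775, 2010.

[4] L. Addario-Berry, N. Broutin, C. Goldschmidt and G. Miermont. The scaling limit of the minimum spanning tree of the complete graph. *Annals of Probability*, 45:3075–3144, 2017.

[5] D. Aldous. Recursive self-similarity for random trees, random triangulations and Brownian excursion. *Annals of Probability*, 22:527–545, 1994.

[6] D. Aldous. Brownian excursions, critical random graphs and the multiplicative coalescent. *Annals of Probability*, 25:812–854, 1997.

[7] N. Alon, M. Feldman, A. D. Procaccia and M. Tennenholtz. A note on competitive diffusion through social networks. *Information Processing Letters*, 110:221–225, 2010.

[8] B. von Bahr and A. Martin-Löf. Threshold limit theorems for some epidemic processes. *Advances in Applied Probability*, 12:319–349, 1980.

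[9] H. Berbee. On covering single points by randomly ordered intervals. *Annals of Probability*, 9:520–528, 1981.

[10] D. Boudreau, J. Janssen, R. Nowakowski and E. Roshanbin. Safe strategies for competitive diffusion in social networks. Manuscript, cited in [14].

[11] A. Drewitz, M. Heydenreich and C. Mailler. Voronoi cells in random split trees. arXiv:2103.09784.

[12] D. Gerbner, V. Mészáros, D. Pálvölgyi, A. Pokrovskiy and G. Rote. Advantage in the discrete Voronoi game. arXiv:1303.0523.

[13] S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.

[14] J. Janssen and C. Vautour. Finding safe strategies for competitive diffusion on trees. arXiv:1404.5356.

[15] O. Kallenberg. Canonical representations and convergence criteria for processes with interchangeable increments. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 27:23–36, 1973.

[16] T. Łuczak. Component behavior near the critical point of the random graph process. *Random Structures & Algorithms*, 1:287–310, 1990.

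[17] L. Small and O. Mason. Nash equilibria for competitive information diffusion on trees. *Information Processing Letters*, 113:217–219, 2013.

## Appendix: Proof of Theorem 8

### A.1. Connected Graphs with Few Cycles

The two lemmas of this subsection are of a standard kind; compare [3]. They rest on Cayley's formula: there are $hm^{m-h-1}$ forests on $[m]$ with $h$ prescribed roots.

**Lemma 13.** *Let $F_1,\dots,F_h$ be the tree sizes in a uniform forest on $[m]$ with $h$ prescribed roots. They are exchangeable, and*

*(a) $\mathbb E\sum_i(F_i/m)^2\le m/h^2$;*

*(b) if $h=\Theta(\sqrt m)$, $k\to\infty$ and $k=o(h)$, then $(F_1+\dots+F_k)/k^2\Rightarrow2S_{1/2}$.*

*Proof.* Exchangeability is clear by symmetry. The left side of (a) is the probability that two independent uniform vertices lie in the same tree. Let $I$ be the distance from the first vertex to its root. Cayley's formula gives

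$$\mathbb P(I\ge j)=\prod_{i<j}\Big(1-\frac{h+i}m\Big)\le\Big(1-\frac hm\Big)^j,$$

so $\mathbb E(I+1)\le m/h$. Given the path from the first vertex to its root, the remaining edges form a uniform forest with $h+I$ roots. By symmetry, the second vertex lies in the same original tree with probability $(I+1)/(h+I)$. This proves (a).

For (b), let $p(k,j)=k\,j^{j-k-1}e^{-j}/(j-k)!$. Cayley's formula gives

$$\mathbb P(F_1+\dots+F_k=j)=p(k,j)\,\frac{p(h-k,m-j)}{p(h,m)}.$$

By Stirling's formula, $p(k,j)\sim k(2\pi j^3)^{-1/2}e^{-k^2/(2j)}$, uniformly for $j/k^2$ in compact subsets of $(0,\infty)$. For such $j$ the fraction tends to 1, and we obtain the density of $2S_{1/2}$. ∎

Fix integers $K\ge2$ and $\sigma\ge0$. Let $G$ be a uniform connected graph on $[m]$ with $m-1+\sigma$ edges; we call $\sigma$ its *surplus*. Order the edges uniformly at random, and let $T$ be the spanning tree obtained by keeping each edge that closes no cycle. The *core* of $G$ is what remains after repeatedly deleting leaves that are not in $[K]$. Let $\tau$ be the part of $T$ in the core. It is a spanning tree of the core, with $h$ vertices, say.

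**Lemma 14.** *Given $\tau$, the remaining edges of $T$ form a uniform forest rooted at the vertices of $\tau$. As $m\to\infty$, the tree $\tau$ has a bounded number of segments, each of length $\Theta_P(\sqrt m)$. Moreover, for every $a>0$,*

$$\limsup_m\mathbb P(h\le a\sqrt m)\le\mathbb P(\chi_K\le a),$$

*where $\chi_K$ is the length of a standard Gaussian vector in $\mathbb R^K$.*

*Proof.* The graph $G$ consists of its core and an arbitrary forest rooted on the core, and $\tau$ depends only on the core and the order of its edges. This gives the first statement.

Suppress the vertices of degree two in the core that are not in $[K]$. The resulting multigraph, the *kernel*, has one of finitely many shapes. Fix a shape, with $e\ge K-1$ edges. Subdividing these edges into paths of lengths $l_1,\dots,l_e$ gives $h=\sum_il_i+1-\sigma$ vertices. The number of ways to label the vertices outside $[K]$ and add the forest is proportional to

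$$h\prod_{i=K}^{h-1}(1-i/m),$$

provided that the subdivision is a simple graph. This is the case whenever all $l_i\ge3$. Every graph with the given kernel is counted equally often, namely once for each automorphism of the kernel.

The product is $O(e^{-h^2/(2m)})$, and is asymptotic to $e^{-h^2/(2m)}$ when $h=O(\sqrt m)$. Hence $(l_i/\sqrt m)_i$ converges to the law on $(0,\infty)^e$ with density proportional to $(\sum_ix_i)\exp(-(\sum_ix_i)^2/2)$. In particular, $h/\sqrt m\Rightarrow\chi_{e+1}$, which gives the last statement.

Finally, $\tau$ omits at most one edge from each of the $e$ paths, and an omitted edge must be the last edge of its path in the random order. The position of that last edge is uniform along the path. So the paths break into at most $2e$ pieces, each of length $\Theta_P(\sqrt m)$, and every segment is a union of pieces. ∎

*Proof of Theorem 8 for the uniform tree.* Take $m=n$ and $\sigma=0$. The masses are the tree sizes of a uniform forest, so Lemmas 13 and 14 give (S1), (S2) and (S4). By Lemma 13(a) and the last statement of Lemma 14, (S3) holds when $K$ is large. ∎

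### A.2. Growth of the Largest Component

Give the edges of $K_n$ independent exponential arrival times with mean $n$, and let $G_t$ be the graph of the edges that have arrived by time $t$. It is a binomial random graph with edge probability $1-e^{-t/n}$. The Kruskal tree consists of the edges that join two different components on arrival. We use three classical facts.

* **(F1)** For fixed $\lambda>0$, the largest component of $G_{1+\lambda n^{-1/3}}$ has $\Theta_P(n^{2/3})$ vertices and surplus $O_P(1)$ [6].
* **(F2)** If $\varepsilon\to0$ and $n\varepsilon^3\to\infty$, then the largest component of $G_{1+\varepsilon}$ has $(2+o_P(1))\varepsilon n$ vertices, and the second largest has $o_P(\varepsilon n)$ vertices [16, 13].
* **(F3)** The graph $G_{2\log n}$ is whp connected [13].

The next lemma uses the usual description of the final size of a Reed–Frost epidemic; compare [8].

**Lemma 15.** *Let $t\ge1$ and $\nu>0$. Mark each vertex with probability $1-e^{-\nu}$, independently of the other vertices and of $G_t$. Let $W$ be the number of vertices whose component contains a mark, and put $f(y)=1-e^{-\nu-ty}$.*

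*(a) If $y>0$ and $d=\min\{f(0),\,f(y)-y\}>0$, then $\mathbb P(W\le yn)\le2f(y)/(nd^2)$.*

*(b) $\mathbb EW/n\le(t-1)+\sqrt{(t-1)^2+2\nu}$.*

*Proof.* Explore the graph from the marked vertices, processing one discovered vertex at each step. The exploration can be generated from $n$ independent variables $\omega_v$ with $\mathbb P(\omega_v\le j)=f(j/n)$, where $v$ is discovered at step $\omega_v$ if the exploration lasts that long. With $N(j)=\#\{v:\omega_v\le j\}$, we have $W=\min\{j:N(j)=j\}$.

By concavity, $f(y')-y'\ge d$ on $[0,y]$. So $W\le yn$ implies that $nf(j/n)-N(j)\ge nd$ for some $j\le yn$. If $f(y)\le1/2$, apply Doob's inequality to the martingale $(N(j)-nf(j/n))/(1-f(j/n))$. If $f(y)>1/2$, apply the Dvoretzky–Kiefer–Wolfowitz bound $2e^{-2nd^2}$. Either way we obtain (a).

Let $\phi=\mathbb EW/n$, and let $W'\le W$ be the corresponding count in $G_t-v$. The component of $v$ has no mark exactly when $v$ is unmarked and has no edge to these $W'$ vertices. By Jensen's inequality,

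$$1-\phi=e^{-\nu}\,\mathbb Ee^{-tW'/n}\ge e^{-\nu-t\phi}.$$

Therefore $\phi+\phi^2/2\le\nu+t\phi$, which gives (b). ∎

Fix a starting time $t_0=1+\varepsilon$. Let $\mathcal C$ be the largest component of $G_{t_0}$, with ties broken by least label. For $t\ge t_0$, let $\mathcal C_t$ be the component of $G_t$ containing $\mathcal C$, and let $L(t)$ be its size.

For a set of vertices $U\subseteq\mathcal C$, let $U_t$ consist of the vertices of $\mathcal C_t$ whose nearest vertex of $\mathcal C$ in $T_n$ belongs to $U$. Write $q(U)$ for the final size of $U_t$. The set $U$ will always be determined by the history up to time $t_0$, in which we allow additional independent randomness. Define

$$\Delta=\sum_{t>t_0}\Big(\frac{L(t)-L(t-)}{L(t)}\Big)^2 .$$

Let $\mathcal G$ denote the history up to time $t_0$ together with the entire evolution of the partition into components.

**Lemma 16.**

*(a) We have*

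$$\mathbb E\Big[\Big(\frac{q(U)}n-\frac{|U|}{|\mathcal C|}\Big)^2\,\Big|\,\mathcal G\Big]\le\Delta\,\frac{|U|}{|\mathcal C|}.$$

*(b) If $\varepsilon\to0$ and $n\varepsilon^3\to\infty$, then $\limsup_n\mathbb P\big(\Delta>b/(n\varepsilon^3)\big)\le C/b$ for every $b>0$, where $C$ is an absolute constant.*

*Proof.* Given $\mathcal G$, each component that joins $\mathcal C_t$ attaches to an independent uniform vertex of it. So $|U_t|/L(t)$ is a martingale. At a merger its increment has conditional variance at most $(1-L(t-)/L(t))^2\,|U_{t-}|/L(t-)$. Summing gives (a).

For (b), we first show that whp

$$L(t)\ge n(1-t^{-3/2})\qquad\text{for all }t\ge t_0.\tag{3}$$

For $i\ge-1$, let $t_i=t_0^{(9/8)^i}$ and $y_i=1-t_i^{-2}$. For $i\ge0$, let $E_i$ be the event $L(t_i)\ge ny_{i-1}$. Since $y_{-1}\sim16\varepsilon/9$, the event $E_0$ holds whp by (F2).

Put $\nu_i=(t_{i+1}-t_i)y_{i-1}$. On $E_i$, the vertices outside $\mathcal C_{t_i}$ receive an edge into it by time $t_{i+1}$ independently, each with probability at least $1-e^{-\nu_i}$. So we can construct marks as in Lemma 15, with $t=t_i$ and $\nu=\nu_i$, such that on $E_i$ every marked vertex lies in $\mathcal C_{t_{i+1}}$. Then $L(t_{i+1})\ge W$ on $E_i$.

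Since $t_iy_i=t_i-1/t_i\ge2\log t_i$, Lemma 15(a) applies with $y=y_i$ and $d\ge t_i^{-2}(1-e^{-\nu_i})$. If $t_i\le2$, then $\nu_i$ has order $(t_i-1)^2$ and $f(y_i)=O(t_i-1)$. Thus

$$\mathbb P(E_i\setminus E_{i+1})=O\Big(\frac1{n(t_i-1)^3}\Big),\qquad\text{where }t_i-1\ge(9/8)^i\varepsilon .$$

If $2<t_i\le2\log n$, the bound is $O(t_i^4/n)$. These bounds sum to $o(1)$. On $E_i$, and for $t_i\le t\le t_{i+1}$, we have $1-L(t)/n\le t_{i+1}^{-128/81}\le t^{-3/2}$. Together with (F3), this proves (3).

Another component $B$ joins $\mathcal C_t$ at rate $L(t)|B|/n$, and then adds at most $|B|^2/L(t)^2$ to $\Delta$. So $\Delta$ grows at expected rate at most

$$\frac1{nL(t)}\sum_{B\ne\mathcal C_t}|B|^3 .$$

Condition on the vertex set of $\mathcal C_t$ and on the arrival times of all edges meeting it. The other arrival times are then independent variables, conditioned on the event that at time $t_0$ they form no component that takes precedence over $\mathcal C$. Delaying arrivals preserves this event and does not increase $\sum_B|B|^3$. By Harris's inequality, removing the conditioning can only increase the expectation of this sum.

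Suppose that $L(t)\ge n(1-t^{-3/2})$. Without the conditioning, the component of a vertex outside $\mathcal C_t$ is dominated by a binomial branching process with mean $\mu\le t^{-1/2}$. The total size of that process has second moment at most $(1-\mu)^{-3}$. Summing over the at most $nt^{-3/2}$ vertices outside $\mathcal C_t$, we obtain

$$\mathbb E\big[\Delta\,;\,(3)\text{ holds}\big]\le\frac1n\int_{t_0}^\infty\frac{t^{-3/2}}{(1-t^{-1/2})^4}\,dt\le\frac{C}{n\varepsilon^3}.$$

Markov's inequality gives (b). ∎

### A.3. Trees Attached to the Critical Component

The next lemma is the source of the exponent 3 and of the constant $9/2$.

**Lemma 17.** *Fix $\lambda,z>0$, and take $t_0=1+\lambda n^{-1/3}$. If $k\to\infty$ and $k=o(n^{1/3})$, then for any sets $U\subseteq\mathcal C$ as above,*

$$\mathbb E\exp\Big(-z\,\frac{q(U)}{k^3}\Big)-\mathbb E\exp\Big(-\frac12\Big(\frac{9z}2\Big)^{2/3}\frac{|U|}{k^2}\Big)\longrightarrow0 .$$

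*Proof.* For $x\ge0$, let $y(x)>x$ be the solution of

$$(y-x)(y+2x)^2=\frac{9z}2,$$

and put $a(x)=(y^2-x^2)/2>0$. Implicit differentiation gives $yy'=2x-y$. Therefore

$$a'(x)=x-y(x),\qquad a(0)=\frac12\Big(\frac{9z}2\Big)^{2/3},\qquad\lim_{x\to\infty}2x\,a(x)=z.\tag{4}$$

We write $t=1+x/k$ and $R(x)=|U_t|/k^2$. The starting time corresponds to $x_0=\lambda kn^{-1/3}$, which tends to 0. Fix a large constant $x_1$. We treat the periods before and after $x_1$ separately.

*Step 1: the size of $\mathcal C_t$.* Fix $x>0$. At time $1+x/(2k)$, the largest component has $(1+o_P(1))xn/k$ vertices. If it does not yet contain $\mathcal C$, then by (F1) the expected number of edges arriving between the two in the next $x/(2k)$ units of time is $\Theta_P(n^{2/3}/k^2)$. This tends to infinity, so whp they are joined. By (F2), $\mathcal C_t$ is whp the largest component of $G_t$, and

$$kL(t)/n\to2x\quad\text{in probability}.\tag{5}$$

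*Step 2: the period from $x_0$ to $x_1$.* On the scale of $x$, a component $B\ne\mathcal C_t$ joins $U_t$ at rate $kR|B|/n$, and then increases $R$ by $|B|/k^2$. Using (4), we obtain

$$\frac d{dx}\,\mathbb Ee^{-a(x)R(x)}=\mathbb E\Big[R\,e^{-aR}\big(y-x-\Psi(x)\big)\Big],\tag{6}$$

where

$$\Psi(x)=\frac kn\sum_{B\ne\mathcal C_t}|B|\big(1-e^{-a(x)|B|/k^2}\big).$$

Let $\Phi(x)$ be the same expression summed over all components. Then $\Phi(x)=\mathbb E[kW/n\mid G_t]$, with $W$ as in Lemma 15 for $\nu=a(x)/k^2$. Part (b) of that lemma gives $\mathbb E[kW/n]\le x+y$. For fixed $0<\xi<x+y$,

$$f(\xi/k)-\xi/k\sim\frac{a+x\xi-\xi^2/2}{k^2},$$

and the numerator is positive. So part (a) gives $\mathbb P(kW/n\le\xi)=O(k^3/n)\to0$. These two bounds imply that $kW/n$, and hence $\Phi(x)$, converges to $x+y$ in $L^1$.

By (5), and since $L(t)/k^2\to\infty$ in probability, the term of $\Phi(x)$ belonging to $\mathcal C_t$ converges in probability to $2x$. As $0\le\Psi\le\Phi$, it follows that $\Psi(x)\to y-x$ in $L^1$ for each $x>0$.

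On $[x_0,x_1]$ we have $Re^{-aR}\le1/a(x_1)$ and $\mathbb E\Psi(x)\le x+y$. We may therefore integrate (6) and use dominated convergence, which gives

$$\mathbb Ee^{-a(x_1)R(x_1)}-\mathbb Ee^{-a(x_0)|U|/k^2}\to0.\tag{7}$$

*Step 3: the period after $x_1$.* Let $t^*=1+x_1/k$, and put

$$V=\frac{q(U)}{k^3},\qquad M=\frac n{k^3}\,\frac{|U_{t^*}|}{L(t^*)}=\frac{n}{kL(t^*)}\,R(x_1).$$

Whp $\mathcal C_{t^*}$ is the largest component. On this event we apply Lemma 16 with starting time $t^*$ and the set $U_{t^*}$. By part (b) with $b=x_1$, we have $n\Delta/k^3\le x_1^{-2}$ except with probability $C/x_1+o(1)$. When this bound holds, part (a) gives $\mathbb E[(V-M)^2\mid\mathcal G]\le M/x_1^2$.

If $M=0$, then $V=0$. Otherwise, since $s\mapsto e^{-zs^2}$ is Lipschitz,

$$|e^{-zV}-e^{-zM}|\le C_z\big|\sqrt V-\sqrt M\big|\le C_z\,\frac{|V-M|}{\sqrt M}.$$

Consequently,

$$\limsup_n\big|\mathbb Ee^{-zV}-\mathbb Ee^{-zM}\big|\le\frac{C+C_z}{x_1}.\tag{8}$$

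Finally, $|e^{-\alpha R}-e^{-\beta R}|\le|\log(\alpha/\beta)|$ for all $R\ge0$ and $\alpha,\beta>0$. So we may replace $a(x_0)$ by $a(0)$ in (7). By (5), we may also replace $zM$ by $a(x_1)R(x_1)$ in (8), at a cost of $|\log(2x_1a(x_1)/z)|$. Letting $x_1\to\infty$ and using (4) completes the proof. ∎

### A.4. The Skeleton of the Kruskal Tree

*Proof of Theorem 8 for the Kruskal tree.* Fix large constants $\lambda$ and $K$. Take $t_0=1+\lambda n^{-1/3}$, and let $m=|\mathcal C|$. Given the partition at time $t_0$ and the surplus of $\mathcal C$, the graph on $\mathcal C$ is a uniform connected graph, and its edges have arrived in uniformly random order. Let $\tau$ be the tree of Lemma 14, with the $K$ least labels of $\mathcal C$ in the role of $[K]$. Property (S2) follows from that lemma and (F1).

For $v\in\tau$, let $U^v$ be the vertex set of the tree rooted at $v$ in the forest of Lemma 14. Then $Q_v=q(U^v)$. Given the partition and $\tau$, the sizes $|U^v|$ are exchangeable. Given the whole history up to $t_0$, the numbers $q(\{u\})$ for $u\in\mathcal C$ are exchangeable, with a law that depends only on the partition. Together, these two facts give (S1).

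For (S3), summing Lemma 16(a) over $v$ gives

$$\mathbb E\Big[\sum_v\Big(\frac{Q_v}n-\frac{|U^v|}m\Big)^2\,\Big|\,\mathcal G\Big]\le\Delta .$$

Lemma 16(b) applies however slowly $\lambda$ tends to infinity with $n$. Hence, for every $\eta'>0$,

$$\lim_{\lambda\to\infty}\limsup_n\mathbb P(\Delta>\eta')=0 .$$

By Lemmas 13(a) and 14, $\max_v|U^v|/m$ is arbitrarily small in probability, as $n\to\infty$, when $K$ is large enough. So (S3) holds for suitable $\lambda$ and $K$.

For (S4), let $U$ be the union of $k$ randomly chosen sets $U^v$, so that $\Sigma_k=q(U)$. By Lemma 13(b), $|U|/k^2\Rightarrow2S_{1/2}$. Lemma 17 now gives

$$\mathbb Ee^{-z\Sigma_k/k^3}\longrightarrow\mathbb E\exp\Big(-\Big(\frac{9z}2\Big)^{2/3}S_{1/2}\Big)=\exp\Big(-\Big(\frac{9z}2\Big)^{1/3}\Big).$$

This is the Laplace transform of $\frac92S_{1/3}$, as required. ∎
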